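# Asset Defending Differential Games with Secret Track Observations and Announced Counter-Surveillance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a linear-quadratic-Gaussian asset defending game in which each player knows its own state and pays to observe its opponent. An observation gives the defender the attacker's past track. It gives the attacker the defender's past states, controls and observation times. The attacker announces its observation times in advance, while those of the defender may be secret, random and adaptive. Assuming that the full-information Riccati equation is solvable, we prove that the game has a value at every positive observation cost. The value is given by a convex program over laws of schedules, and this program does not involve the asset's trajectory. The defender can come arbitrarily close to the value with linear control and systematic sampling, drawing one random phase at the start and one after each observation by the attacker. If the attacker never observes and its control acts through noisy channels, we obtain an exact saddle point from a family of Riccati equations. A scalar example shows that secrecy can save an unbounded factor in observations, and that the defender's observation rate can be proportional to the attacker's.

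## I. Introduction

A defender that pays for each observation of an attacker has two reasons to observe. Noise degrades its estimate, and an attacker that is left unobserved can feint. The second reason makes the timing strategic. The defender wants to be unpredictable, and the attacker wants to find out whether it has been seen.

Huang, Chen and Zhu [1] formulated the linear-quadratic-Gaussian defending assets differential game (DADG) with costly observations, following Olsder [2] and Maity and Baras [3], [4]. They asked when the defender should observe, whether observing is worth its price, and whether the answer depends on the asset. They proposed certainty-equivalent controls and two independent deterministic scheduling problems. A variant in which observing exposes the observer is treated in [5].

Later work brought out the role of feints. For noise-free pursuit-evasion, Maity [6] showed that a fixed schedule gives a finite loss only if a Riccati equation does not escape between observations, as in sampled-data $H^\infty$ control [8]. He also described the dilemma of an evader that does not know the schedule. Aggarwal, Başar and Maity [7] found the best sensing policy against an opponent that keeps its full-information strategy. They left the saddle-point problem open, with a sensing constraint on one player or on both. The optimality of evenly spaced sampling in [9], [10] concerns a worst-case disturbance, from which a schedule cannot be hidden.

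We solve the game with secret timing for one information structure, which differs from that of [1] in two ways. First, an observation returns a record of the past, as when one queries a tracking station (compare [11]). Second, only the attacker's schedule is announced. Both players may use nonlinear and randomized strategies. The observation cost need not be small, and the noise may be degenerate.

Under the assumption that the full-information Riccati equation is solvable, our contributions are the following.

1. The game has a value, given by a convex program that does not involve the asset. Adapting the observation times to the data gains nothing (Theorems 1 and 2).
2. The program is solved by systematic sampling, restarted whenever the attacker observes (Theorem 3).
3. If the attacker never observes, the program reduces to a convex problem in one measure on the time axis. If, in addition, its control acts through noisy channels, there is an explicit saddle point (Theorem 4).
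4. The two observation problems do not decouple. In a noise-free example with a small parameter $\gamma$ and an attacker that observes every $D$ time units, the optimal observation rate has order $\gamma(\sqrt\gamma+1/D)$. A fixed schedule needs at least order $\sqrt\gamma$ (Proposition 2).

Several ideas are borrowed. Our safety condition is modeled on Arveson's distance formula [12], and our controller on worst-case certainty equivalence [8]. Treating each noise increment separately is familiar from decentralized control [13]. The minimax step follows Fan [14]. Systematic sampling with unequal probabilities is due to Madow [15], and randomized near-periodic schedules appear in timing and patrol games [16], [17].

Section II formulates the game, Section III solves it, and Section IV gives two case studies.

### A. Notation

A prime denotes transposition, and subscripts $a,d$ denote blocks. The Euclidean norm is $|\cdot|$. The norm and inner product of $L^2[0,T]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Bilinear forms act on matrix-valued paths column by column. The letters $c,C$ denote positive constants that may change from line to line.

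## II. Defending an Asset with Secret Observations

The attacker and the defender have known initial states in $\mathbb R^n$ and dynamics

$$dx_a=(A_ax_a+B_au_a)dt+C_adw_a,\qquad dx_d=(A_dx_d+B_du_d)dt+C_ddw_d. \tag{1}$$

Here $w_a,w_d$ are independent standard Wiener processes. Without loss of generality $C_a$ and $C_d$ have linearly independent columns, possibly none, so a player's state and control determine its noise. The asset follows a known bounded path $x_s$. The defender minimizes, and the attacker maximizes,

$$\begin{aligned}J=\mathbb E\Big[&\int_0^T\big(|u_d|^2-|u_a|^2+\omega_d^I|x_d-x_a|^2-\omega_a^I|x_a-x_s|^2\big)dt\\&+\omega_d|x_d(T)-x_a(T)|^2-\omega_a|x_a(T)-x_s(T)|^2+ON-O_aM\Big].\end{aligned} \tag{2}$$

The weights and $O_a$ are nonnegative, and $O>0$. The defender makes $N$ observations and the attacker makes $M$. For $O_a=O$, this is the criterion of [1] with its sign reversed.

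Let $x=(x_a,x_d)$, and let $x'Qx$ and $x'Q^fx$ be the quadratic parts of the running and terminal state costs. The only property of these symmetric matrices that we use is $Q_{dd},Q^f_{dd}\ge0$.

**Assumption 1.** With $A=\operatorname{diag}(A_a,A_d)$, the equation

$$-\dot K=A'K+KA+Q+K\operatorname{diag}(B_aB_a',-B_dB_d')K,\qquad K(T)=Q^f, \tag{3}$$

has a solution on $[0,T]$.

This assumption is in force throughout.

The attacker announces observation times $0=a_0<a_1<\dots<a_M<a_{M+1}=T$, where $a_0$ and $a_{M+1}$ are only endpoints. We call $[a_j,a_{j+1}]$ *stage $j$*. At $a_j$, the attacker reads the defender's past states, controls and observation times.

The defender may observe at any time $t$, and then reads $x_a$ on $[0,t]$. If $t=a_j$, it chooses whether to go before or after the attacker. Its *schedule* is therefore $S=(S_0,\dots,S_M)$, where $S_j$ is a finite nondecreasing list of times in stage $j$. The total length is $N$. During stage $j$ the attacker knows $S_{<j}=(S_0,\dots,S_{j-1})$. Schedules form a metric space, a disjoint union of products of simplices, in which each set $\{N\le k\}$ is compact.

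Each player has a private random seed. A strategy is a measurable nonanticipating rule that uses the seed, the player's own noise and the records already read. The defender's rule chooses both its control and its observation times. A pair of strategies determines the play stage by stage. We set $J=-\infty$ if $\mathbb E\|u_a\|^2=\infty$. Otherwise we set $J=+\infty$ if $\mathbb E[\|u_d\|^2+N]=\infty$.

For $s,t<T$, define:

- $\tau_s$, the first entry of $S$ larger than $s$, or $T$ if there is none;
- $S^s$, the schedule with all entries after that one deleted;
- $\sigma(t)$, the last entry not exceeding $t$, or $0$ if there is none.

Then

$$\sigma(t)\le s\iff t<\tau_s. \tag{4}$$

The defender learns nothing about the attacker between its observations. Hence every strategy of the defender has the following property.

**(P)** The list $S^s$ and the control on $[0,\tau_s)$ are determined by the defender's seed, the path $w_d$, and $x_a$ on $[0,s]$.

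## III. Theoretical Results

### A. Removing the Asset

Let $\Pi$ solve the regulator equation

$$-\dot\Pi=A_d'\Pi+\Pi A_d+Q_{dd}-\Pi B_dB_d'\Pi \tag{5}$$

with $\Pi(T)=Q^f_{dd}$, and put $\bar A=A_d-B_dB_d'\Pi$. For a bounded path $y$, define $Ly=-B_d'\eta$, where

$$-\dot\eta=\bar A'\eta+Q_{da}y,\qquad \eta(T)=Q^f_{da}y(T).$$

Set

$$\begin{aligned}q(y,\tilde y)&=\int_0^Ty'Q_{aa}\tilde y\,dt+y(T)'Q^f_{aa}\tilde y(T),\\ h_\tau(y,\tilde y)&=q(y,\tilde y)-\int_\tau^T(Ly)'(L\tilde y)\,dt,\\ H_\tau(y,u)&=h_\tau(y,y)-\|u\|^2.\end{aligned} \tag{6}$$

Suppose that $\dot z=A_dz+B_du_d$ with $z(0)=0$. Put $v=u_d+B_d'\Pi z$ and $x=(y,z)$. Differentiating $z'\Pi z+2\eta'z$ gives

$$\|u_d\|^2+\int_0^Tx'Qx\,dt+x(T)'Q^fx(T)=q(y,y)+\|v-Ly\|^2-\|Ly\|^2. \tag{7}$$

Thus $H_\tau(y,u)$ is the least loss of a defender that rests until time $\tau$ and is then told the whole path $y$. It is nondecreasing in $\tau$.

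Let $e_s(t)=1_{\{t\ge s\}}e^{A_a(t-s)}$. A *maneuver from $(s,\xi)$* is a pair $(y,u)$ in which $u\in L^2$ vanishes before $s$ and

$$y=e_s\xi+\int_s^Te_rB_au(r)\,dr.$$

There is $m_0>0$ such that, for all $r$,

$$H_r(y,u)\le-m_0\|u\|^2\quad\text{for every maneuver from }(r,0). \tag{8}$$

Indeed, by (3), the reply $u_d=-B_d'(Kx)_d$ gives the loss $-\|u-B_a'(Kx)_a\|^2$. Gronwall's inequality gives $\|u\|\le C\|u-B_a'(Kx)_a\|$. The Appendix shows that, conversely, (8) implies Assumption 1.

Let $J_0$ be the max-min, over open-loop controls, of the noise-free loss without observation charges. Let $\Xi$ solve (5) on each stage $j$ with terminal value $K_{dd}(a_{j+1})$. This terminal value is nonnegative, because the attacker may stay at rest in the homogeneous game. Put

$$J_1=J_0+\int_0^T\operatorname{Tr}(C_d'\Xi C_d)\,dt-O_aM.$$

**Lemma 1.** *After an invertible change of controls $(u_a,u_d)\mapsto(u,v)$ that respects both players' information, $J=J_1+\tilde J$, where*

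$$\begin{aligned}\tilde J&=\mathbb E\big[q(y,y)-\|u\|^2+\|v-Ly\|^2-\|Ly\|^2+ON\big],\\ dy&=(A_ay+B_au)dt+C_adw_a,\qquad y(0)=0,\end{aligned} \tag{9}$$

*and the defender reads the track of $y$.*

*Proof.* By (7) and (8), the noise-free loss is uniformly convex in $u_d$, and its minimum over $u_d$ is uniformly concave in $u_a$. It therefore has a stationary point, with value $J_0$.

Next let $s$ lie in stage $j$. Consider the homogeneous noise-free loss started from $x(s)=(0,\zeta)$, with $u_a$ required to vanish before $a_{j+1}$. A stationary point is obtained by using $u_d=-B_d'\Xi x_d$ until $a_{j+1}$ and the two feedbacks given by $K$ afterwards. It is linear in $\zeta$ and has value $\zeta'\Xi(s)\zeta$.

Integrate these trajectories against $\zeta=C_ddw_d(s)$ and add the first stationary trajectory. The result $(\bar x,\bar u_a,\bar u_d)$ solves (1) with $w_a=0$. Its expected loss without observation charges is $J_1+O_aM$. It is adapted to $w_d$, and on stage $j$ the control $\bar u_a$ uses $w_d$ only up to $a_j$. The players can therefore use the variables

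$$u=u_a-\bar u_a,\qquad \tilde u_d=u_d-\bar u_d,\qquad (y,z)=x-\bar x.$$

Expand the loss around the reference process. The linear term involving $w_a$ directly has mean zero by independence. The other linear terms are $\langle g_a,u\rangle+\langle g_d,\tilde u_d\rangle$, where $g_a,g_d$ are the gradients at the reference process. By stationarity, $g_d(t)$ is a Wiener integral of $dw_d$ over $(t,T]$. For $t$ in stage $j$, $g_a(t)$ is one over $(a_j,T]$. These integrals are independent of $\tilde u_d(t)$ and $u(t)$, respectively, so both terms have mean zero. Applying (7) to the quadratic term gives (9). ∎

### B. The Control Strategies

Let $\mu$ be a law of schedules with $\mathbb E_\mu N<\infty$. A random maneuver is *adapted* if $\mathbb E_\mu\|u\|^2<\infty$ and its control on each stage $j$ is a function of $S_{<j}$. Define

$$W^\mu_s(\xi)=\sup\big\{\mathbb E_\mu H_{\tau_s}(y,u):(y,u)\text{ adapted, from }(s,\xi)\big\}. \tag{10}$$

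Taking $u=0$ shows that $W_s^\mu(\xi)\ge-C|\xi|^2$. The supremum may be restricted to a fixed countable dense set of adapted controls, truncated to $[s,T]$. Hence it is measurable in $s$, and near-maximizers can be chosen measurably.

We say that $\mu$ has *margin* $m\ge0$ if

$$\mathbb E_\mu H_{\tau_s}(y,u)\le-m\,\mathbb E_\mu\|u\|^2$$

for every $s$ and every adapted maneuver from $(s,0)$. A law is *safe* if this holds with $m=0$, and *strictly safe* if it holds with some $m>0$. Safety means that no single feint is profitable.

Let $\xi_k$ denote the columns of $C_a$, and put

$$\Phi(\mu)=\begin{cases}\displaystyle\int_0^T\sum_kW_s^\mu(\xi_k)\,ds+O\,\mathbb E_\mu N,&\mu\text{ safe},\\ +\infty,&\text{otherwise}.\end{cases} \tag{11}$$

An adapted maneuver from time $s$ is *stopped* if it is a function of $S^s$. Equivalently, its control on stage $j$ is a function of $(S_{<j})^s$.

**Lemma 2.** *(i) Replacing an adapted maneuver from $(s,\xi)$ by its conditional expectation given $S^s$ yields a stopped maneuver and does not decrease $\mathbb E_\mu H_{\tau_s}$.*

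*(ii) If $\mu$ is strictly safe, then (10) has a unique maximizer $(Y_s\xi,U_s\xi)$. It is stopped, the kernels $Y,U$ are jointly measurable and bounded, and for almost every $t\ge s$ in stage $j$,*

$$U_s(t)=B_a'\,\mathbb E_\mu\big[h_{\tau_s}(e_t,Y_s)\mid S_{<j}\big]. \tag{12}$$

*Proof.* (i) Let $\Omega_j$ be the event that $S_{<j}$ has an entry larger than $s$. It is determined by $S_{<j}$, and also by $S^s$. On $\Omega_j$, the list $S^s$ is a function of $S_{<j}$. Off $\Omega_j$, the list $S_{<j}$ is a function of $S^s$.

It follows that $\tilde u=\mathbb E[u\mid S^s]$ is adapted, and that $u=\tilde u$ on stage $j$ off $\Omega_j$. Thus $u-\tilde u$ is supported in $[\tau_s,T]$. Since $\tau_s$ is a function of $S^s$, the cross term vanishes in

$$\mathbb EH_{\tau_s}(y,u)=\mathbb EH_{\tau_s}(\tilde y,\tilde u)+\mathbb EH_{\tau_s}(y-\tilde y,u-\tilde u).$$

The last term is nonpositive by (8).

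(ii) The objective is a uniformly concave quadratic on a Hilbert space. It has a unique maximizer, which is linear in $\xi$ and satisfies the first-order condition (12). The maximizer is stopped by (i), and is a limit of measurable near-maximizers.

For boundedness, let $|\xi|\le1$. Suppose that the control before $a_j$ is bounded in $L^2$, uniformly in $s$ and $S$. Let $u^+$ be the part after $a_j$. Deleting $u^+$ on an event determined by $S_{<j}$ cannot improve the objective. Together with the margin, this gives

$$m\,\mathbb E[\|u^+\|^2\mid S_{<j}]\le C\,\mathbb E[\|u^+\|\mid S_{<j}].$$

The conditional second moment is therefore at most $C^2/m^2$. The control on stage $j$ is a function of $S_{<j}$, so it too is bounded in $L^2$. By induction $Y$ is bounded, and then (12) bounds $U$. ∎

**Theorem 1.** *Let $\mu$ be strictly safe. Suppose that the defender draws $S$ from $\mu$ at time zero and uses*

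$$\begin{aligned}d\nu&=dy-(A_ay+B_a\hat u)dt,\qquad \hat u(t)=\int_0^tU_s(t)\,d\nu(s),\\ v(t)&=\int_0^{\sigma(t)}(LY_s)(t)\,d\nu(s).\end{aligned} \tag{13}$$

*Then, against every strategy of the attacker with finite expected energy,*

$$J=J_1+\Phi(\mu)-\mathbb E\|u-\hat u\|^2. \tag{14}$$

*The control $u(t)=\int_0^tU_s(t)C_a\,dw_a(s)$ is a best reply.*

*Proof.* Given $S$, the equation for $\hat u$ is a Volterra equation with a bounded kernel. Its resolvent expresses $\hat u(t)$ and $v(t)$ as integrals of bounded deterministic kernels against $dy-A_ay\,dt$, over $[0,t]$ and $[0,\sigma(t)]$ respectively. Step approximations with summable $L^2$ errors define these integrals as functions of the track, for all attacker strategies at once. Thus the defender can implement (13).

Put $\delta=u-\hat u$. Then $\mathbb E\|\delta\|^2<\infty$ and $d\nu=B_a\delta\,dt+C_adw_a$.

We claim that $u$ and $\nu$, through the end of stage $j$, are functions of $S_{<j}$, the two noises and the attacker's seed. If $s<\sigma(t)$ and $t<a_j$, then $S_{<j}$ determines $S^s$, and hence the stopped kernel $Y_s$. By induction on $j$, the record read at $a_j$ depends on $S$ only through $S_{<j}$. So does $U_s(t)$ for $t$ in stage $j$. This proves the claim.

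By Fubini's theorem and (4),

$$y=\int_0^TY_s\,d\nu(s),\qquad (Ly-v)(t)=\int_0^T1_{\{t<\tau_s\}}(LY_s)(t)\,d\nu(s).$$

For $r\le s$ we have $\tau_r\le\tau_s$. Therefore

$$X=q(y,y)-\|\hat u\|^2+\|Ly-v\|^2-\|Ly\|^2$$

is a quadratic form in $d\nu$ with kernel

$$k(s,r)=h_{\tau_r}(Y_s,Y_r)-\langle U_s,U_r\rangle,\qquad r\le s.$$

Apply Itô's product rule for each $t$, in a filtration that contains $S$ at time zero, and integrate over $t$. This gives

$$\mathbb EX=\mathbb E\int_0^T\operatorname{Tr}\big(C_a'k(s,s)C_a\big)ds+2\,\mathbb E\int_0^T\delta(s)'B_a'\int_0^sk(s,r)\,d\nu(r)\,ds. \tag{15}$$

The first term is the integral in (11). For the second, expand $Y_s$ to obtain

$$k(s,r)=h_{\tau_r}(e_s,Y_r)+\int_s^TU_s(t)'\big[B_a'h_{\tau_r}(e_t,Y_r)-U_r(t)\big]dt.$$

Let $s$ lie in stage $j$. Since $U_s$ is adapted, (12) yields

$$B_a'\,\mathbb E[k(s,r)\mid S_{<j}]=U_r(s).$$

The schedule is independent of the noises and the attacker's seed. By the claim, we may therefore replace the kernel in the second term of (15) by its conditional expectation. That term becomes $2\mathbb E\langle\delta,\hat u\rangle$.

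Finally, $\|u\|^2=\|\hat u\|^2+2\langle\delta,\hat u\rangle+\|\delta\|^2$, which gives (14). The stated reply makes $\delta=0$. ∎

### C. The Value of the Game

**Lemma 3.** *Some law has finite $\Phi$. For every law $\mu$ with finite $\Phi$ and every $\varepsilon>0$, there is a strictly safe law $\tilde\mu$ with $\Phi(\tilde\mu)\le\Phi(\mu)+\varepsilon$.*

*Proof.* For a maneuver from $(s,0)$, inequality (8) gives

$$H_\tau(y,u)\le\big(C(\tau-s)-m_0\big)\|u\|^2,\qquad \tau\ge s.$$

In each stage, fix a grid that contains the right endpoint and has mesh at most $m_0/(2C)$. Observing on all these grids is strictly safe, so it has finite $\Phi$.

Now draw $S$ from $\mu$. Independently for each stage, toss a coin and add that stage's grid with probability $p>0$. Call the new law $\tilde\mu$. Conditional on the coins, a maneuver adapted to the new schedule is adapted to $S$, and $\tau_s$ has not increased. Hence $\tilde\mu$ is safe and $\Phi(\tilde\mu)\le\Phi(\mu)+Cp$.

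For adapted maneuvers from $(s,0)$, let $G_s(u)=-\mathbb E_{\tilde\mu}H_{\tau_s}(y,u)$. This is a bounded nonnegative quadratic form. Let $s\in[a_j,a_{j+1})$, and split $u=u^-+u^+$ at $a_{j+1}$. The part $u^-$ is independent of the coin of stage $j$. Conditioning on the coins therefore gives

$$G_s(u)\ge\tfrac12pm_0\,\mathbb E\|u^-\|^2.$$

If $j<M$, we also have

$$G_{a_{j+1}}(u^+)\le G_s(u^+)\le2G_s(u)+2G_s(u^-)\le C_pG_s(u).$$

Backward induction on $j$ gives a positive margin. It remains to take $p$ small. ∎

**Theorem 2.** *Under Assumption 1, for every announced schedule of the attacker and every $O>0$, the game has a value:*

$$\inf_{\rm defender}\ \sup_{\rm attacker}J=\sup_{\rm attacker}\ \inf_{\rm defender}J=J_1+\min_\mu\Phi(\mu). \tag{16}$$

*The function $\Phi$ is convex, and its minimum is finite and attained. For every $\varepsilon>0$, a strategy of the form (13) is $\varepsilon$-optimal among all strategies of the defender.*

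*Proof.* Theorem 1 and Lemma 3 bound the upper value by $J_1+\inf\Phi$. We prove the matching lower bound in three steps.

*Step 1: what the attacker can guarantee.* A *plan* $\alpha$ consists of finitely many families $(y_s^k,u_s^k)_{s<T}$ of stopped maneuvers. For each column $\xi_k$ of $C_a$, one family starts from $(s,\xi_k)$. The remaining families start from $(s,0)$. For $t\ge s$ in stage $j$, we require $u_s^k(t)$ to be a bounded Lipschitz function of $(s,t,(S_{<j})^s)$. Put

$$\Gamma_\alpha(S)=\sum_k\int_0^TH_{\tau_s}(y_s^k,u_s^k)\,ds,\qquad f(\mu,\alpha)=\mathbb E_\mu[\Gamma_\alpha+ON].$$

Let $\beta$ be $w_a$ extended by independent Wiener coordinates drawn from the attacker's seed. The attacker plays

$$u(t)=\sum_k\int_0^tu_s^k(t)\,d\beta^k(s).$$

It knows the integrand at time $t$. The integrand is piecewise Lipschitz in $s$, so the integral is defined path by path.

Fix any strategy of the defender. Let $\mathcal F_s$ be generated by the defender's seed, the whole path $w_d$, and $\beta$ on $[0,s]$. By (P), the list $S^s$ is $\mathcal F_s$-measurable, and hence so is the entire maneuver $(y_s^k,u_s^k)$. The pathwise integrals are therefore Itô integrals. In particular, $u$ has finite expected energy and $y=\sum_k\int y_s^k\,d\beta^k(s)$.

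By (P) and (4), $\sigma(t)$ is a stopping time of this filtration, and $v(t)$ is $\mathcal F_{\sigma(t)}$-measurable. Optional stopping gives

$$\mathbb E|v(t)-Ly(t)|^2\ge\mathbb E\sum_k\int_0^T1_{\{t<\tau_s\}}|Ly_s^k(t)|^2ds.$$

Applying Itô's isometry to the other terms in (9), we obtain

$$\tilde J\ge f(\mu,\alpha), \tag{17}$$

where $\mu$ is the law of the schedule in this play. This holds however the defender adapts its observation times.

*Step 2: $\sup_\alpha f(\mu,\alpha)=\Phi(\mu)$.* The inequality $\le$ follows from the definitions.

Suppose that $\mu$ is safe. Enumerate the countable set used after (10), starting with the zero control. For each $s$ and $k$, choose the best of its first $i$ members. By monotone convergence, the resulting payoffs approach the integral in (11) as $i\to\infty$. Stop these maneuvers by Lemma 2(i). Then approximate them in $L^2(ds\,dt\,d\mu)$ by plans. This is possible because bounded Lipschitz functions are dense in $L^2$ of a finite Borel measure on a metric space.

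Suppose that $\mu$ is not safe. Some adapted maneuver from some $(s,0)$ then has positive expected payoff. Since $\tau_r\ge\tau_s$ for $r\ge s$, the truncated controls $u1_{[r,T]}$ have expected payoff at least $c>0$ for all $r$ in a right neighborhood of $s$. Stop and approximate this family, assign it to an extra coordinate, and scale it up. This gives $\sup_\alpha f=\infty$.

*Step 3: minimax.* Each $\Gamma_\alpha$ is bounded. It is also continuous, because $\tau_s$ and $(S_{<j})^s$ are continuous at $S$ whenever $s$ is not an entry of $S$. Since $O>0$, Prokhorov's theorem shows that $f(\cdot,\alpha)$ has weakly compact sublevel sets. By Step 2, $\Phi$ is convex and attains its minimum.

The set of functions $\Gamma_\alpha$ is convex. Indeed, for two maneuvers $b,\tilde b$ from the same point and $\lambda\in[0,1]$,

$$\lambda H_\tau(b)+(1-\lambda)H_\tau(\tilde b)=H_\tau\big(\lambda b+(1-\lambda)\tilde b\big)+H_\tau\big(\sqrt{\lambda(1-\lambda)}\,(b-\tilde b)\big).$$

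The last maneuver starts from zero and can be assigned to a new coordinate. Existing extra coordinates are scaled by $\sqrt\lambda$ or $\sqrt{1-\lambda}$.

Let $\kappa<\min\Phi$. The compact sets $\{f(\cdot,\alpha)\le\kappa\}$ have empty intersection, so finitely many of them, indexed by $\alpha_1,\dots,\alpha_l$, already do. The convex set of vectors $(f(\mu,\alpha_i))_{i\le l}$ thus misses $(-\infty,\kappa]^l$. Separation gives convex weights with $\sum_i\lambda_if(\mu,\alpha_i)\ge\kappa$ for all $\mu$. This sum is $f(\mu,\alpha)$ for a single plan $\alpha$. By (17), the attacker guarantees $J_1+\kappa$. ∎

**Remark 1.** The asset and the initial states enter (16) only through $J_0$. They affect neither the defender's optimal law nor the attacker's ranking of the schedules it could announce. The attacker's guarantee also holds against a defender that reads only current positions.

### D. The Observation Choices

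Let $\Lambda$ be a finite measure on stage $j$, and let $\theta$ be uniform on $(0,1]$. The *systematic list* of $\Lambda$ consists of the times

$$t_i=\inf\{t:\Lambda([a_j,t])\ge\theta+i\},$$

for all integers $i\ge0$ such that $\theta+i$ does not exceed the mass of $\Lambda$. Its expected length is that mass. It meets an interval $I$ with probability $\min\{1,\Lambda(I)\}$. No random list with mean counting measure $\Lambda$ meets $I$ with higher probability.

A law is *stagewise systematic* if, conditional on $S_{<j}$, each $S_j$ is the systematic list of a measure that may depend on $S_{<j}$.

**Theorem 3.** *The minimum in (16) is attained by a stagewise systematic law. For every $\varepsilon>0$, the strategy (13) is $\varepsilon$-optimal for some strictly safe, stagewise systematic law.*

*Proof.* We make one stage $j$ systematic without increasing $\Phi$, without losing strict safety, and without changing the law of $S_{<j}$. Doing this for $j=0,\dots,M$ proves the theorem, in view of Theorem 2 and Lemma 3.

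Work conditionally on $S_{<j}$. Let $\tilde S_j$ be the systematic list of the mean counting measure of $S_j$. It meets every interval at least as often as $S_j$ does. In particular, its last entry is stochastically larger, where the last entry of an empty list is $-\infty$. By quantile coupling, we can generate $\tilde S_j$ from $S_{\le j}$ and an independent random variable so that its last entry is almost surely at least that of $S_j$. Put $\tilde S=(S_{<j},\tilde S_j,S_{>j})$. The expected number of observations is unchanged.

Fix $s$, $\xi$ and $m\in[0,m_0)$, and give each maneuver the payoff $H_{\tau_s}+m\|u\|^2$. We show that any expected payoff attainable against $\tilde S$ can be matched against $S$. Private randomization does not raise a supremum, so the attacker facing $S$ may simulate $\tilde S_j$ at time $a_{j+1}$.

If $s\ge a_{j+1}$, or if $S_{<j}$ has an entry larger than $s$, then $\tilde\tau_s=\tau_s$. In this case the attacker copies the given maneuver.

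Otherwise, let $E$ and $\tilde E$ be the events that $S_j$ and $\tilde S_j$, respectively, have an entry larger than $s$. The coupling gives $E\subset\tilde E$. Copy the control through stage $j$, which is fixed given $S_{<j}$. For $\tau\le a_{j+1}$, let $\psi(\tau)$ be the maximum of $H_\tau+m\|u\|^2$ over its continuations. By (8), the maximizer exists and is unique. It depends continuously on $\tau$ and boundedly on the copied data. The function $\psi$ is nondecreasing.

On $\tilde E$, continue with the maximizer for $\psi(\tau_s\wedge a_{j+1})$. The attacker knows this argument at time $a_{j+1}$, and earns at least $\psi(\tau_s\wedge a_{j+1})$. The given maneuver earns at most $\psi(\tilde\tau_s\wedge a_{j+1})$ there.

Off $\tilde E$, continue to copy. There $\tau_s=\tilde\tau_s\ge a_{j+1}$, and the two payoffs agree. The expected advantage of the new maneuver is thus at least

$$\mathbb E\psi(\tau_s\wedge a_{j+1})-\mathbb E\psi(\tilde\tau_s\wedge a_{j+1}).$$

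This is nonnegative, because $\tilde S_j$ meets every interval $(s,t]$ at least as often as $S_j$ does.

Taking $m=0$ shows that no $W_s(\xi)$ increases. Taking $\xi=0$ shows that every margin below $m_0$ is preserved. ∎

When the attacker never observes, one measure describes the whole schedule. Let $\mathcal A=\operatorname{diag}(A_a,\bar A)$. Let $\bar Q,\bar Q^f$ be $Q,Q^f$ with their $dd$ blocks set to zero. For a finite measure $\Lambda$ on $[0,T]$, put

$$F_s(t)=\min\{1,\Lambda((s,t])\},\qquad \mathcal D_s(t)=\operatorname{diag}\big(B_aB_a',-F_s(t)B_dB_d'\big).$$

Consider, for $t\in[s,T]$,

$$-\dot P^s=\mathcal A'P^s+P^s\mathcal A+\bar Q+P^s\mathcal D_sP^s,\qquad P^s(T)=\bar Q^f. \tag{18}$$

Call $\Lambda$ *feasible* if (18) has a solution on $[s,T]$ for every $s$.

**Theorem 4.** *Let $M=0$.*

*(i) A measure $\Lambda$ is feasible if and only if its systematic law is strictly safe, and*

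$$\min_\mu\Phi(\mu)=\inf_{\Lambda\text{ feasible}}\Big\{\int_0^T\operatorname{Tr}\big(C_a'P^s_{aa}(s)C_a\big)ds+O\,\Lambda([0,T])\Big\}. \tag{19}$$

*The feasible set and the objective are convex.*

*(ii) If $\operatorname{range}B_a\subset\operatorname{range}C_a$, the infimum is attained. For the systematic law of any minimizer, the two strategies in Theorem 1 form a saddle point among all strategies.*

The proof is given in the Appendix. In case (ii), the defender needs only the single random number $\theta$, and the attacker does not randomize.

## IV. Case Studies

We first take the simple-motion model of [1, Sec. IV]. Let $A_a=A_d=0$, $B_a=b_a\mathrm{Id}$ and $B_d=b_d\mathrm{Id}$, with $0<b_a\le b_d$. Let $\omega_a^I=\omega_d^I=0$ and $\omega_d>0$, and let $C_a$ be invertible. Then $\Pi(t)$ is the scalar $1/(\omega_d^{-1}+b_d^2(T-t))$.

**Proposition 1.** *In this model, with $M=0$, a saddle point exists. Its observation times are the systematic list of a measure $\Lambda$ that minimizes*

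$$\operatorname{Tr}(C_aC_a')\int_0^T\frac{k_s\,ds}{1-b_a^2(T-s)k_s}+O\,\Lambda([0,T]),$$

*subject to $b_a^2(T-s)k_s<1$ for all $s$, where*

$$k_s=\omega_d-\omega_a-\int_s^T\min\{1,\Lambda((s,t])\}\,\dot\Pi(t)\,dt.$$

*Proof.* Here $\eta=-\Pi y(T)$, so $h_\tau(y,y)=(\Pi(\tau)-\omega_a)|y(T)|^2$. Condition (8) holds because $b_a^2(T-r)\Pi(r)<1$ on $[0,T]$. Problem (10) asks for the maximum of $k_s|y(T)|^2-\|u\|^2$. It is strictly concave exactly when $b_a^2(T-s)k_s<1$. In that case the optimal control is constant, and the value is $k_s|\xi|^2/(1-b_a^2(T-s)k_s)$. Now apply Theorem 4. ∎

In this model the tracking station needs to return only one point per query, namely the forecast $\int_0^{\sigma(t)}Y_s(T)\,d\nu(s)$ of the attacker's terminal deviation.

Our second case measures the effect of counter-surveillance. Let $\dot x_a=u_a$ and $\dot x_d=u_d$ be scalar and noise-free. Let $\omega_d^I=\omega_a=\omega_d=1$ and $\omega_a^I=1-\gamma$. The attacker thus cares slightly more about avoiding the defender than about approaching the asset. It observes every $D$ time units, where $T$ is a multiple of $D$. The choice $D=T$ means that it never observes.

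**Proposition 2.** *Let $0<\gamma\le120^{-2}$, $D\ge10$ and $T\ge10/\sqrt\gamma$. The value is $J_1+ON^*$, where $N^*$ is the least expected number of observations of a safe law, and*

$$\frac1{400}\le\frac{N^*}{T\gamma\,(\sqrt\gamma+1/D)}\le24. \tag{20}$$

*The upper bound is achieved using current positions only. A fixed schedule with fewer than $T\sqrt\gamma/8$ observations lets the attacker make the loss arbitrarily large.*

*Proof.* Here $\Pi=1$ and $q(y,y)=\gamma\|y\|^2$. For a maneuver from zero,

$$Ly(t)=\int_t^\infty e^{t-r}y(r\wedge T)\,dr=y(t)+\zeta(t),\qquad \zeta(t)=\int_t^Te^{t-r}u(r)\,dr.$$

Since $\|\zeta\|\le\|u\|$ and $y^2\le2(Ly)^2+2\zeta^2$, condition (8) holds with $m_0=1-2\gamma$. Theorem 2 gives the value.

*Lower bounds.* Let $\ell=4/\sqrt\gamma$ and $s+\ell+1\le T$. The attacker follows $y(t)=\sin(\pi(t-s)/\ell)$ on $[s,s+\ell]$. If it learns before $s+\ell$ that it has been observed after $s$, it returns linearly to zero in unit time.

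If $\tau_s\ge s+\ell$, the payoff is $(16-\pi^2)/(2\ell)\ge3/\ell$. Otherwise $\|u\|^2\le2$, $|Ly|\le1$, and $Ly$ vanishes after $\tau_s+\min\{D,\ell\}+1$. The payoff is then at least $-4\min\{D,\ell\}$. Safety therefore requires

$$\mathbb P(\tau_s<s+\ell)\ge\frac3{7\ell\min\{D,\ell\}}.$$

There are at least $T/(2\ell)$ disjoint windows of this kind. Summing over them gives the lower bound in (20). A safe fixed schedule must meet every window, so it has at least $T\sqrt\gamma/8$ entries. For an unsafe one, Steps 1 and 2 of the proof of Theorem 2 give an unbounded loss.

*Upper bound.* Divide each stage into cells $I_i=[t_i,t_{i+1})$ of length $\Delta=D/\lceil6D\sqrt\gamma\rceil$. Then $\Delta\ge10$ and $\gamma\Delta^2\le1/36$. Let $\chi_i$ be independent Bernoulli variables with mean $4\gamma$. If $\chi_i=1$, the defender observes $y_i=y(t_i)$, after the attacker in case of a tie, and uses $v=y_i$ on $I_i$. Otherwise it uses $v=0$ there.

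Write $E_i=\int_{I_i}u^2$. For $t\in I_i$,

$$|Ly(t)-y_i|\le\sqrt{\Delta E_i}+e^{t-t_{i+1}}|\zeta(t_{i+1})|.$$

Young's inequality then gives

$$\int_{I_i}(v^2-2vLy)\,dt\le\chi_i\Big(-\frac\Delta2y_i^2+4\Delta^2E_i\Big)+\frac4\Delta\zeta(t_{i+1})^2.$$

We also have

$$\int_{I_i}y^2\,dt\le2\Delta y_i^2+2\Delta^2E_i,\qquad \sum_i\zeta(t_i)^2\le\frac{\|u\|^2}{1-e^{-\Delta}}.$$

The variable $\chi_i$ is independent of $(y_i,E_i)$, because the attacker cannot learn it before the stage ends. In (9), the terms in $y_i^2$ therefore cancel in expectation, leaving

$$\tilde J-O\,\mathbb EN\le\Big(18\gamma\Delta^2+\frac4{\Delta(1-e^{-\Delta})}-1\Big)\mathbb E\|u\|^2\le0.$$

By Theorem 2, $N^*\le\mathbb EN=4\gamma T/\Delta\le24\,T\gamma(\sqrt\gamma+1/D)$. ∎

**Remark 2.** Against an attacker that never observes, secrecy lowers the required rate from at least order $\gamma^{1/2}$ to order $\gamma^{3/2}$. For $D\le\gamma^{-1/2}$, the required rate is proportional to the attacker's rate $1/D$, up to absolute constants. The attacker has no noise to learn about here. Its observations matter because they tell it when to abandon a feint.

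**Remark 3.** If neither player observes, our information structure coincides with that of [1]. Scaling the sine maneuver shows that the attacker then has no best reply in this example, although (3) is solvable. So [1, Theorem 1] cannot hold for arbitrary schedules. This is the escape-time obstruction of [6].

## V. Conclusions

We determined the value of the DADG at every positive observation cost, when observations return records, the attacker's schedule is announced, and the full-information Riccati equation is solvable. The optimal schedule law is independent of the asset, as [1] anticipated, and it need not react to the data. It is stagewise systematic and depends on the attacker's surveillance.

We proved exact saddle points only for an attacker that never observes and whose control acts through noisy channels. In the other cases we obtained the value and $\varepsilon$-optimal strategies for both players. We did not determine the exact value for position-only observations, or for the game in which both schedules are secret.

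## Appendix

### A. Proof of Theorem 4

Since $M=0$, adapted maneuvers are deterministic. For the systematic law of $\Lambda$,

$$\mathbb EH_{\tau_s}(y,u)=q(y,y)-\|u\|^2-\int_s^TF_s|Ly|^2dt. \tag{21}$$

This is convex in $\Lambda$, which will give both convexity claims. For maneuvers from $(s,0)$, write $G_s(u)=-\mathbb EH_{\tau_s}(y,u)$.

*Step 1: a safe law that is not strictly safe has $G_s(u)=0$ for some $s$ and some $u\ne0$.* Choose maneuvers with $\|u_i\|=1$ and $G_{s_i}(u_i)\to0$. Along a subsequence, $s_i\to s$ and $u_i\to u$ weakly, so $y_i\to y$ uniformly. We have $\mathbb Eh_{\tau_{s_i}}(y_i,y_i)\to1$, so $y\neq0$ and $s<T$. The map $s\mapsto\tau_s$ is nondecreasing and right-continuous, so $\limsup\tau_{s_i}\le\tau_s$. Hence $\mathbb Eh_{\tau_s}(y,y)\ge1\ge\|u\|^2$. Safety forces $G_s(u)=0$.

*Step 2: the Riccati equations.* Suppose that $\Lambda$ is feasible. Given a maneuver from $(s,\xi)$, put $x=(y,z)$ and $p=P^sx$, where

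$$\dot z=\bar Az-F_sB_dB_d'p_d,\qquad z(s)=0.$$

Differentiating $x'P^sx-2z'\eta$ gives

$$\mathbb EH_{\tau_s}(y,u)=\xi'P^s_{aa}(s)\xi-\int_s^T\Big(|u-B_a'p_a|^2+F_s|B_d'(p_d-\eta)|^2\Big)dt. \tag{22}$$

For the feedback $u=B_a'p_a$, the pair $(x,p)$ solves

$$\dot x=\mathcal Ax+\mathcal D_sp,\qquad-\dot p=\mathcal A'p+\bar Qx,\qquad p(T)=\bar Q^fx(T). \tag{23}$$

Every solution of (23) has $p_d=\eta$. Therefore $W_s(\xi)=\xi'P^s_{aa}(s)\xi$. For $\xi=0$, the right side of (22) is negative unless $u=0$. By Step 1, the law is strictly safe.

Conversely, suppose that the law is strictly safe. Let a solution of (23) have $x(r)=0$ for some $r\in[s,T]$. On $[r,T]$, the control $u=B_a'p_a$ defines a maneuver from $(r,0)$. Differentiate $p_a'y-z'\eta$ and use $F_s\ge F_r$ to obtain

$$0=q(y,y)-\|u\|^2-\int_r^TF_s|Ly|^2dt\le-G_r(u).$$

Hence $u$, $y$, $\eta$ and $z$ vanish on $[r,T]$, and $x(T)=0$. The matrix solution $(X,Z)$ of (23) with $X(T)=\mathrm{Id}$ thus has $X$ invertible on $[s,T]$. Then $P^s=ZX^{-1}$ solves (18). Together with Theorem 3, this proves (i).

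The same argument with $F_s$ replaced by $1$ uses only (8). It produces a solution $P$ for which $K=P+\operatorname{diag}(0,\Pi)$ solves (3). So (8) implies Assumption 1.

*Step 3: under the range condition, finite $\Phi$ implies strict safety.* Suppose otherwise, and take $s,u$ from Step 1. Since $0\le G_r\le G_s$ on maneuvers from $(r,0)$ for $r\ge s$, we may move $s$ to the left end of the support of $u$. Then

$$g(r)=\int_s^r|u|^2dt>0\qquad\text{for }r>s.$$

The control $u$ lies in the kernel of the nonnegative form $G_s$. Therefore $u(r)=B_a'p(r)$ almost everywhere on $[s,T]$, where now $p(r)=\mathbb Eh_{\tau_s}(e_r,y)$.

Let $(y^r,u^r)$ be the maneuver from $(r,0)$ with $u^r=u1_{[r,T]}$. Then $\sup|y-y^r|\le C\sqrt{g(r)}$, and

$$G_r(u^r)+\mathbb E\int_{\tau_s}^{\tau_r}|Ly^r|^2dt=G_s(u^r)=G_s(u-u^r)\le Cg(r).$$

Both terms on the left are nonnegative. The Cauchy–Schwarz inequality now gives

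$$|\mathbb Eh_{\tau_r}(e_r,y^r)-p(r)|\le C\sqrt{g(r)}.$$

Use the control $\lambda u^r$ in (10) and optimize over $\lambda\in\mathbb R$. This yields

$$W_r(\xi)\ge c\,\frac{(\xi'p(r))^2}{g(r)}-C|\xi|^2.$$

The range condition gives $|C_a'p|^2\ge c|B_a'p|^2=c\dot g$. Summing over the columns of $C_a$, we obtain

$$\Phi\ge c\int_s^T\frac{\dot g}{g}\,dr-C=\infty,$$

a contradiction.

*Step 4: the saddle point.* By Theorem 3 and Step 3, the infimum in (19) is attained. Let $\mu^*$ be the systematic law of a minimizer, and put $\Phi^*=\Phi(\mu^*)$. Let $\alpha^*$ be the family of maximizers $(Y_s\xi_k,U_s\xi_k)$. These kernels are deterministic and bounded. The attacker's integrals are therefore Wiener integrals, and (17) holds for $\alpha^*$ without a Lipschitz condition.

Fix a schedule $S$, let $\delta_S$ be the point mass at $S$, and put $\mu_\lambda=(1-\lambda)\mu^*+\lambda\delta_S$. For small $\lambda>0$, this law has a margin bounded away from zero. Its maximizers $\alpha_\lambda$ converge to $\alpha^*$ in $L^2$, uniformly in $s$, as $\lambda\to0$. Moreover,

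$$\Phi^*\le\Phi(\mu_\lambda)=f(\mu_\lambda,\alpha_\lambda)\le(1-\lambda)\Phi^*+\lambda f(\delta_S,\alpha_\lambda).$$

Thus $f(\delta_S,\alpha_\lambda)\ge\Phi^*$, and in the limit $f(\delta_S,\alpha^*)\ge\Phi^*$ for every $S$. By (17), the attacker's strategy in Theorem 1 guarantees $J\ge J_1+\Phi^*$ against every defender. By (14), the defender's strategy guarantees $J\le J_1+\Phi^*$ against every attacker. ∎
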